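\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\glN}{\lambda^{(N)}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\title{Hard edge universality and the corners of a Young diagram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smallest singular values of a random matrix whose independent entries fill a Young diagram. The diagram must contain the staircase with the same number of rows, but it needs neither a block structure nor a limit shape. Each row has a height $h_j\geq1$, which measures how far it extends beyond the staircase. For diagrams with as many rows as columns and with $\sum_j h_j^{-2}$ bounded, we classify the hard edge limits of real and complex Gaussian matrices. We prove that such a limit is shared by all standardised entries with ten bounded moments if and only if the heights of the corners tend to infinity. The law of the entries then affects only the scale, through an explicit fourth cumulant term. When $\sum_j h_j^{-2}$ diverges more slowly than a small power of the height of the lowest corner, the smallest singular values are asymptotically independent and log-normal.
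\end{abstract}

\section{Introduction}

Let $X$ be a matrix with independent entries in the boxes of a Young diagram $\lambda$ and zeros elsewhere. Cunden, Ligab\`o and Monni~\cite{CLM} found the limiting spectral distribution of $XX^*$ for a block staircase with $r$ steps. Its density diverges like $x^{-r/(r+1)}$ at the origin, and they asked for the microscopic statistics of the eigenvalues. The global distribution is now understood for dilations of every diagram~\cite{BC,BCHW}. It does not depend on the law of the entries.

This paper is about the microscopic statistics at the origin, the \emph{hard edge}, for general sequences of diagrams that contain the staircase of their own length. Here the law of the entries sometimes matters, and a single box can decide whether it does. We first classify the Gaussian limits, under a convergence condition on the rows close to the staircase (Theorem~\ref{thm:gauss} and Proposition~\ref{prop:kernel}). Under the same condition, our main result (Theorem~\ref{thm:main}) gives a necessary and sufficient criterion for the limit to be universal among entries with ten moments: every corner of the diagram has to move away from the staircase. Equivalently, the largest probability that a given box is occupied in a uniform rook placement has to vanish. Theorem~\ref{thm:lognormal} treats part of the regime in which the diagram follows the staircase too closely for such a limit to exist.

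The proofs replace $(XX^*)^{-1}$ by a random compression of fixed size. When the rows of $X$ are revealed from the shortest to the longest, this compression evolves by matrix multiplication, and each factor can be compared with a Gaussian one.

\section{Heights, corners and rook placements}

Let $\lambda$ be a partition with $n$ parts, drawn in the English convention. We number the rows \emph{from the bottom}, so that row $j$ has length $m_j=\lambda_{n+1-j}$, and we put $m_0=0$. The \emph{height} of row $j$ is
\begin{equation}
h_j:=m_j-j+1 .
\end{equation}
These numbers are familiar from rook theory~\cite{GJW}. Throughout the paper we assume that $h_j\geq1$ for all $j$. This says that $\lambda$ contains the staircase $(n,n-1,\dots,1)$. If it fails, the rows of every $\lambda$-shaped matrix are linearly dependent.

Row $j$ is a \emph{corner row} if $m_j>m_{j-1}$, that is, if its last box is removable. For $j\geq2$ we have $h_j\geq h_{j-1}$ in a corner row and $h_j=h_{j-1}-1$ otherwise. Let $h_j^+\geq h_j$ be the height of the last corner row $t\leq j$. We set
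\begin{equation}
h_*(\lambda):=\min_j h_j^+,\qquad a_h(\lambda):=\#\{j\colon h_j=h\},\qquad \sigma^2(\lambda):=\sum_{j=1}^n\frac1{h_j^2}.
\end{equation}
Thus $h_*$ is the height of the lowest corner. At most $\sigma^2A^2$ rows have height $\leq A$. For instance, $(5,5,4,3,3)$ has heights $3,2,2,2,1$, its corner rows are $1,3,4$, and $h_*=2$.

Place $n$ non-attacking rooks on $\lambda$ uniformly at random. If this is done row by row, there are $h_j$ choices in row $j$. For $i\leq m_j$, the probability that column $i$ is still free at step $j$ and the probability that row $j$ takes it are, respectively,
\begin{equation}
p_{ji}:=\prod_{t<j\colon m_t\geq i}\Bigl(1-\frac1{h_t}\Bigr),\qquad w_{ji}:=\frac{p_{ji}}{h_j}.
\end{equation}
We set both to zero outside $\lambda$. If $j$ is not a corner row, then $w_{ji}=w_{j-1,i}$. Hence
\begin{equation}\label{eq:w}
\sum_i w_{ji}=1,\qquad \max_i w_{ji}=\frac1{h_j^+},\qquad \max_{j,i}w_{ji}=\frac1{h_*}.
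\end{equation}

\begin{dfn}
A sequence of diagrams $(\glN)_{N\geq1}$ has \emph{type} $(a,\tau)$, where $a=(a_h)_{h\geq1}$ and $\tau\geq0$, if
\[
a_h(\glN)\to a_h\quad\text{for every $h$},\qquad \sigma^2(\glN)\to\sum_h\frac{a_h}{h^2}+\tau<\infty,
\]
and if, in addition, $\tau>0$ or $\sum_h a_h/h=\infty$.
\end{dfn}

Suppose that the diagrams have as many rows as columns and that $n\to\infty$. Then $h_n=1$, so the heights take every value up to their maximum. If $\sigma$ is bounded, this maximum diverges, and every limit $a_h$ is at least $1$. Such a sequence therefore always has a subsequence that either has a type or satisfies $\sigma\to\infty$.

\section{$\lambda$-shaped random matrices}

We treat real matrices ($\beta=1$) and complex matrices ($\beta=2$) together. Let $X$ be the $n\times\lambda_1$ matrix with entry $X_{ji}$ in row $j$ and column $i\leq m_j$, and with zeros elsewhere. We call the entries \emph{admissible} if they are independent and
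\begin{equation}
\E X_{ji}=0,\qquad \E|X_{ji}|^2=1,\qquad \E X_{ji}^2=0\ \text{ if }\beta=2,\qquad \E|X_{ji}|^{10}\leq M.
\end{equation}
Their laws may depend on the box and on $N$, but $M$ may not. By \emph{Gaussian} we always mean standard real or standard complex Gaussian. The eigenvalues of $XX^*$ are $x_1\leq x_2\leq\dots\leq x_n$. We usually omit $N$ from the notation.

The earlier work on the hard edge falls into two groups.

\subsection{Full matrices}
For a square Gaussian matrix, the limit law of $nx_1$ is due to Edelman~\cite{Edelman}. Tao and Vu~\cite{TV} proved that it is universal under a high moment assumption. They also treated several eigenvalues, and almost square matrices. Their proof samples a few rows of $X^{-1}$, and our compression is a variant of that idea.

\subsection{Matrices with zeros}
For complex Gaussian entries, Adler, van Moerbeke and Wang~\cite{AMW} showed that the eigenvalues are determinantal for every $\lambda$. Heights in arithmetic progression give the Muttalib--Borodin ensembles, whose hard edge is known~\cite{Cheliotis,FW}. For block variance profiles, Kr\"uger and Renfrew~\cite{KR} classified the singularity of the global density. Ebke and Kr\"uger~\cite{EK} computed the microscopic density of Hermitian Gaussian matrices with at most $3\times3$ blocks. Viswanath and Trefethen~\cite{VT} showed that the condition number of a Gaussian triangular matrix grows exponentially. They used a scalar form of the recursion in Section~\ref{sec:rec}; see~\cite{GZ} for the corresponding recursion with Bernoulli coefficients.

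\section{The hard edge}

Let $\kappa_{ji}=\E|X_{ji}|^4-1-2/\beta$ be the fourth cumulant of $X_{ji}$. Define
\begin{equation}\label{eq:theta}
\theta_j:=\sum_{i\colon w_{ji}>0}\kappa_{ji}\,w_{ji}^2\Bigl(\frac1{h_j}-\sum_{t<j\colon m_t\geq i}\frac1{h_t(h_t-1)}\Bigr),\qquad \Theta:=\sum_j\theta_j .
\end{equation}
The scale of the hard edge is the inverse of
\begin{equation}
c:=\exp\Bigl(\sum_j\frac1{h_j}+\Theta\Bigr).
\end{equation}
For Gaussian entries $\Theta=0$. Convergence of a sequence indexed by $k$ will mean convergence of its finite-dimensional distributions.

\begin{thm}\label{thm:gauss}
Let $(\glN)$ have type $(a,\tau)$, and let the entries be Gaussian. Then $(c\,x_k)_{k\geq1}$ converges to a random sequence $\Xi^{a,\tau}$ with $0<\Xi_1\leq\Xi_2\leq\dots<\infty$ and $\sum_k1/\Xi_k<\infty$. Its law depends only on $\beta$, $a$ and $\tau$. For fixed $\beta$, the limits for two different types are not rescalings of each other.
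\end{thm}

\begin{thm}\label{thm:main}
Let $(\glN)$ have type $(a,\tau)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $h_*(\glN)\to\infty$.
\item[(ii)] For all admissible entries, $(c\,x_k)_{k\geq1}$ converges to $\Xi^{a,\tau}$.
\item[(iii)] For i.i.d.\ entries with any fixed admissible law, there are constants $c'_N>0$ such that $(c'_Nx_k)_{k\geq1}$ converges to $\Xi^{a,\tau}$.
\end{enumerate}
If (i) holds and $\tau=0$, then $\Theta\to0$.
\end{thm}

\begin{ex}
The block staircase with $N$ rows of length $2N$ and $N$ rows of length $N$ has $h_*=N$, so its hard edge is universal. Add one box at the inner corner. The new sequence still has a type, but now $h_*=2$, and universality is lost. Likewise, the $N\times N$ square and the diagram $(2N-1,\dots,3,1)$ both have heights $1,\dots,N$. They have the same Gaussian limit, but only for the square is it universal.
\end{ex}

In the complex case the limits are explicit. Consider the entire function
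\begin{equation}
\Phi(z):=e^{-\tau z^2/2}\prod_{h\geq1}\Bigl[\Bigl(1-\frac zh\Bigr)e^{z/h}\Bigr]^{a_h}.
\end{equation}

\begin{prop}\label{prop:kernel}
For $\beta=2$, the points of $\Xi^{a,\tau}$ form a determinantal process on $(0,\infty)$ with kernel
\begin{equation}\label{eq:kernel}
K(x,y)=\frac1{(2\pi\mathrm i)^2}\int_{\mathcal Z}dz\int_{\mathcal W}dw\;\frac{\Gamma(z)\Phi(z)}{\Gamma(w)\Phi(w)}\,\frac{x^{-z}y^{w-1}}{z-w}.
\end{equation}
Here $\mathcal Z$ and $\mathcal W$ are the positively oriented boundaries of $\{\operatorname{Re}z\leq\frac14,\ |\operatorname{Im}z|\leq\frac14\}$ and $\{\operatorname{Re}w\geq\frac12,\ |\operatorname{Im}w|\leq\operatorname{Re}w\}$.
\end{prop}

We single out two families of shapes. As in~\cite{CLM}, $N\lambda$ is obtained by replacing each box of $\lambda$ with an $N\times N$ block. Euler's constant is $\gamma_{\rm E}$.

\begin{cor}\label{cor:ex}
Let the entries be admissible.
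\begin{enumerate}
\item[(i)] Fix a diagram $\lambda$ with as many rows as columns, and let $r=a_1(\lambda)$. For the shapes $N\lambda$,
\[
\Bigl(N^r\prod_{j\colon h_j(\lambda)\geq2}\frac{h_j(\lambda)}{h_j(\lambda)-1}\Bigr)(x_k)_{k\geq1}\ \longrightarrow\ e^{-r\gamma_{\rm E}}\,\Xi^{(r,r,\dots),0}.
\]
For $\beta=2$ the limit has the Meijer G-kernel of a product of $r$ square Ginibre matrices~\cite{KZ}.
\item[(ii)] Let $m_j=\min(n,j+N-1)$, where $n\geq N$ and $n/N^2\to\tau<\infty$. If the entries are i.i.d.\ with a fixed law of fourth cumulant $\kappa$, then
\[
N\exp\Bigl(\frac nN+\gamma_{\rm E}-1+\frac{\kappa\tau}4\Bigr)(x_k)_{k\geq1}\ \longrightarrow\ \Xi^{(1,1,\dots),\tau}.
\]
\end{enumerate}
\end{cor}

For the staircase with $r$ steps, part (i) answers the question of~\cite{CLM} at the hard edge. The smallest eigenvalues of $XX^*/N$ are then of order $N^{-r-1}$, as the global density suggests. Part (ii) describes triangular matrices with $N-1$ additional diagonals.

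We now let $\sigma\to\infty$. Let $L_h$ denote minus the logarithm of a beta random variable with parameters $\beta h/2$ and $\beta/2$. Write $\mu(h)=\E L_h$ and $\nu(h)=\Var L_h$. For $\beta=2$ these are $1/h$ and $1/h^2$.

\begin{thm}\label{thm:lognormal}
Suppose that $\sigma\to\infty$. Assume either that the entries are Gaussian, or that they are admissible and $\sigma^2=o\bigl(h_*^{1/320}\bigr)$. Then the variables
\[
\frac{\log x_k+\sum_j\mu(h_j+k-1)+\Theta}{\bigl(\sum_j\nu(h_j+k-1)\bigr)^{1/2}},\qquad k\geq1,
\]
converge to independent standard real Gaussians.
\end{thm}

\begin{rem}
A transition to log-normal fluctuations, through kernels with a Gaussian factor, is known for long products of Ginibre matrices~\cite{ABK,LWW}. Kernels containing a Laguerre--P\'olya function such as $\Phi$ arise for Brownian motion on the general linear group~\cite{Mir}. Fourth moment corrections for long products were found by Hanin and Nica~\cite{HN}.
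\end{rem}

\section{Proofs}

We may assume that the entries have densities, so that the rows of $X$ are almost surely linearly independent. Indeed, replace $X$ by $\sqrt{1-\epsilon^2}X+\epsilon X'$, where $X'$ is an independent Gaussian matrix of the same shape. For fixed $N$, the eigenvalues and $\Theta$ are continuous in $\epsilon$. Our limit statements are therefore unaffected if $\epsilon=\epsilon_N$ tends to zero fast enough.

Fix $s\geq1$, and let $Y$ be an $n\times s$ Gaussian matrix independent of $X$. We work with the $s\times s$ matrix
\begin{equation}
S:=I+Y^*(XX^*)^{-1}Y .
\end{equation}
We write $S^{\rm G}$ when $X$ is Gaussian. Constants $C$, and the constants in $O(\cdot)$, depend only on $s$ and $M$. The norm $|\cdot|$ is Euclidean for vectors and Hilbert--Schmidt for matrices, and $\|\cdot\|$ is the operator norm. We denote by $\ev_k$ the $k$-th largest eigenvalue.

\subsection{Reduction to matrices of fixed size}

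Let $\Omega$ be the set of $\omega=(\delta;g_1\geq g_2\geq\dots\geq0)$ such that $\gamma(\omega):=\delta-\sum_kg_k\geq0$, with the product topology. Given independent Gaussian vectors $y_k$ of dimension $s$, independent also of $\omega$, put
\[
S(\omega):=\gamma(\omega)I+\sum_kg_k\,y_ky_k^*=\delta I+\sum_kg_k(y_ky_k^*-I).
\]
By the rotation invariance of $Y$, the matrix $S/c$ has the law of $S(\omega_N)$, where
\[
\omega_N:=\frac1c\Bigl(1+\sum_k\frac1{x_k};\ \frac1{x_1},\dots,\frac1{x_n},0,\dots\Bigr).
\]
Let $\Delta_k$ be the ratio of the leading principal minors of $S$ of orders $k$ and $k-1$. Let $\mathbf e(S)=(\log e_k(S))_{k\leq s}$, where $e_k$ is the $k$-th elementary symmetric function of the eigenvalues. We need four claims. The first is an elementary instance of the approximation method of Olshanski and Vershik~\cite{OV}. The third is the main estimate.

\begin{claim}\label{cl:OV}
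The sequence $\omega_N$ converges in law if and only if $S(\omega_N)$ converges in law for every $s$. If $\omega$ is the limit, then $S(\omega_N)$ converges to $S(\omega)$, and the laws of these matrices, for all $s$, determine the law of $\omega$. If $S(\omega_N)$ is tight for $s=1$, then $\omega_N$ is tight.
\end{claim}

\begin{claim}\label{cl:beta}
For Gaussian entries, $\Delta_1,\dots,\Delta_s$ are independent, and $\log\Delta_k$ is distributed as a sum of independent variables $L_{h_j+k-1}$, $1\leq j\leq n$.
\end{claim}

\begin{claim}\label{cl:comp}
Let $F\colon\R^s\to\R$ and its derivatives up to order three be bounded by $1$. For every diagram and all admissible entries,
\[
\bigl|\E F(\mathbf e(e^{-\Theta}S))-\E F(\mathbf e(S^{\rm G}))\bigr|\leq C(1+\sigma^2)\,h_*^{-1/320}.
\]
Moreover $|\theta_j|\leq C/(h_jh_j^+)$, and so $|\Theta|\leq C\sigma^2$.
\end{claim}

\begin{claim}\label{cl:dust}
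If $(\glN)$ has a type and the entries are admissible, then $\gamma(\omega)=0$ almost surely for every subsequential limit $\omega$ of $\omega_N$.
\end{claim}

We will also use the formula
\begin{equation}\label{eq:mellin}
\E e^{zL_h}=\frac{\Gamma(\beta h/2-z)\,\Gamma(\beta(h+1)/2)}{\Gamma(\beta h/2)\,\Gamma(\beta(h+1)/2-z)} .
\end{equation}
It expresses the cumulants of $L_h$ as differences of polygamma functions. In particular $\mu$ and $\nu$ are strictly decreasing, and
\begin{equation}\label{eq:cum}
\mu(h)=\frac1h+\Bigl(\frac1\beta-\frac12\Bigr)\frac1{h^2}+O(h^{-3}),\qquad \nu(h)=\frac2{\beta h^2}+O(h^{-3}),\qquad \E L_h^4=O(h^{-4}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Split the rows at a height that diverges slowly, and apply Lyapunov's central limit theorem to the higher ones. By Claim~\ref{cl:beta} and~\eqref{eq:cum}, the independent variables $\log(\Delta_k/c)$ converge in law to
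\begin{equation}\label{eq:limDelta}
\sum_{h\geq1}\sum_{l=1}^{a_h}\Bigl(L^{(l)}_{h+k-1}-\frac1h\Bigr)+\mathcal N\Bigl(\tau\Bigl(\frac1\beta+\frac12-k\Bigr),\frac{2\tau}\beta\Bigr),
\end{equation}
where all terms are independent.

The law of $S$ is invariant under orthogonal ($\beta=1$) or unitary ($\beta=2$) conjugation. Every diagonal entry therefore has the law of $\Delta_1$, and $S/c$ is tight. Any subsequential limit is invariant and positive definite, and its leading principal minors are given by~\eqref{eq:limDelta}. An invariant probability measure on positive definite matrices is determined by the joint law of the leading principal minors. Indeed, that law determines its spherical Fourier transform, and this transform is injective~\cite[Ch.~XIV]{FK}. Hence $S/c$ converges, and the limit depends only on $s,\beta,a,\tau$.

By Claims~\ref{cl:OV} and~\ref{cl:dust}, $\omega_N$ converges to some $\omega$ with $\gamma(\omega)=0$. Since $S(\omega)$ is positive definite for every $s$, all the $g_k$ are positive. We take $\Xi_k=1/g_k$.

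The law of $\Xi$ determines that of $\log\sum_k|y_k|^2/\Xi_k$ for $s=1$, which is~\eqref{eq:limDelta} with $k=1$. The Laplace transform of this variable continues meromorphically to the plane as
\[
e^{\tau(z^2/\beta+(1/\beta-1/2)z)}\prod_h\bigl(e^{-z/h}\,\E e^{zL_h}\bigr)^{a_h}.
\]
The function~\eqref{eq:mellin} has a pole at $\beta h/2$, and neither zeros nor poles to the left of it. So the product determines $a_1,a_2,\dots$ in turn, and then $\tau$. A rescaling only multiplies it by the exponential of a linear function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (i)$\Rightarrow$(ii)$\Rightarrow$(iii)]
Assume (i). The class of functions $F$ in Claim~\ref{cl:comp} is translation invariant, so $\mathbf e(S/c)$ has the same limit as in the Gaussian case. The same then holds for the eigenvalues of $S/c$ and, by invariance under conjugation, for $S/c$ itself. Claim~\ref{cl:OV} gives (ii), which contains (iii). For every $A$ we have $|\Theta|\leq C\sigma^2A/h_*+C\sum_{h_j>A}h_j^{-2}$. Thus $\Theta\to0$ if $\tau=0$.
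\end{proof}

The implication (iii)$\Rightarrow$(i) is proved in Section~\ref{sec:nec}.

\begin{proof}[Proof of Theorem~\ref{thm:lognormal}]
Put $\Sigma_k=1+\sum_{i\geq k}1/x_i$. We first show that $\log(\ev_k(S)/\Sigma_k)$ is tight for $k\leq s$. Condition on $X$ and write $S=I+\sum_iy_iy_i^*/x_i$. Weyl's inequality gives $\ev_k(S)\leq1+\sum_{i\geq k}|y_i|^2/x_i$, and the right side has mean at most $s\Sigma_k$.

For the lower bound, pass to the leading $k\times k$ submatrix and collect the indices $i$ in consecutive groups of $k$. This gives $\ev_k(S)\geq1+\sum_l\eta_l/x_{lk}$, where the $\eta_l$ are the least eigenvalues of independent square Wishart matrices of size $k$. Now $1+\sum_l1/x_{lk}\geq\Sigma_k/k$ and $\E|\log\eta_l|<\infty$. The logarithm of a weighted average is at least the weighted average of the logarithms, and tightness follows.

Consequently $\log\Delta_k$, $\log\Sigma_k$ and $\log(e_k(S)/e_{k-1}(S))$ differ by tight quantities. For Gaussian entries, Claim~\ref{cl:beta} and Lyapunov's theorem show that these variables are asymptotically Gaussian and independent for different $k$. The centring is $\sum_j\mu(h_j+k-1)$, and the variance $\sum_j\nu(h_j+k-1)$ is of order $\sigma^2$. Claim~\ref{cl:comp} transfers this to admissible entries, with the centring increased by $\Theta$.

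By~\eqref{eq:cum}, the centring for $k$ exceeds the one for $k+1$ by an amount of order $\sigma^2$. Hence $\Sigma_{k+1}/\Sigma_k\to0$ in probability. Since $1/x_k=\Sigma_k-\Sigma_{k+1}$, we get $\log x_k+\log\Sigma_k\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:OV}]
Since $g_k\leq\delta/k$, convergence in $\Omega$ implies convergence of $g$ in $\ell^2$. So $\omega\mapsto S(\omega)$ is continuous in $L^2$.

For fixed $\omega$ and $s\to\infty$, we have $\Tr S(\omega)/s\to\delta$ and $\ev_k(S(\omega))/s\to g_k$ in probability. Indeed, for fixed $K$ the vectors $y_k/\sqrt s$ with $k\leq K$ become orthonormal, and
\[
s^{-2}\,\E\Bigl|S(\omega)-\sum_{k\leq K}g_ky_ky_k^*\Bigr|^2\to\sum_{k>K}g_k^2 .
\]
So the laws of the matrices determine the law of $\omega$.

For $s=1$, the Paley--Zygmund inequality gives $\Prob(S(\omega)\geq\delta/2\mid\omega)\geq1/12$. The sets $\{\delta\leq K\}$ are compact, so tightness of $S(\omega_N)$ implies tightness of $\omega_N$. These three facts give the claim.
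\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:dust}]
Take $s=k$. The least eigenvalue of $S(\omega)$ is at least $\gamma(\omega)$, and that of $S$ is at most $\Delta_k$. It is therefore enough to show that $\Delta_k/c\to0$ in probability, as $N\to\infty$ and then $k\to\infty$. For Gaussian entries this follows from~\eqref{eq:limDelta}. Its variance is bounded in $k$, and its mean tends to $-\infty$ because $\tau>0$ or $\sum_ha_h/h=\infty$.

For general entries, write $Y=(Y',y)$, where $y$ is the last column. From the identity $\det S=\det(XX^*+YY^*)/\det(XX^*)$ we obtain
\[
\Delta_k=1+y^*(XX^*+Y'Y'^*)^{-1}y .
\]
This is the quantity $S$, with $s=1$, for the diagram with $k-1$ additional full columns. That diagram has $h_*\geq k$, and its $\sigma$ is no larger. By Claim~\ref{cl:comp}, $\log\Delta_k$ has the law of its Gaussian version, up to a bounded shift and an error $C(1+\sigma^2)k^{-1/320}$ on test functions. The constants do not depend on $k$.
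\end{proof}

\subsection{Adding one row at a time}\label{sec:rec}

Consider the matrix $(Y,X)$, and write its $j$-th row as $\x_j^*$. Let $\E_j$ be the conditional expectation given the rows before $j$. Consider the vectors that are annihilated by these earlier rows and are supported on the columns of $Y$ and the first $m_j$ columns of $X$. They form a space of dimension $h_j+s$, with orthogonal projection $\Pi_j$. Those that vanish on the columns of $Y$ form a subspace of dimension $h_j$, with orthogonal projection $P_j$.

Let $Z_j$ be the unique matrix whose $s$ columns lie in the range of $\Pi_j-P_j$ and whose top $s\times s$ block is $I$. Put $S_j=Z_j^*Z_j$. Then $S_1=I$. With $m_{n+1}=m_n$, the lower block of $Z_{n+1}$ is $-X^*(XX^*)^{-1}Y$, so $S_{n+1}=S$. Setting $R_j=|P_j\x_j|^2$, we have
\[
Z_{j+1}=Z_j-P_j\x_j\x_j^*Z_j/R_j .
\]
Indeed, the right side is annihilated by $\x_j^*$ and is orthogonal to the range of $P_{j+1}$. We can therefore write $Z_j=U_jT_j$, with $U_j^*U_j=I$ and $T_1=I$, where
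\begin{equation}\label{eq:rec}
\begin{gathered}
\xi_j=U_j^*\x_j,\qquad H_j=\xi_j\xi_j^*/R_j,\\
T_{j+1}=(I+H_j)^{1/2}T_j,\qquad U_{j+1}=(U_j-P_j\x_j\xi_j^*/R_j)(I+H_j)^{-1/2}.
\end{gathered}
\end{equation}
Note that $S_j=T_j^*T_j$, $P_jU_j=0$ and $\Pi_j=P_j+U_jU_j^*$.

\begin{proof}[Proof of Claim~\ref{cl:beta}]
Given the earlier rows, $\xi_j$ is a Gaussian vector, and $R_j$ is an independent sum of $h_j$ squared moduli of Gaussians. Let $\xi'$ be $\xi_j$ written in the Gram--Schmidt basis of the columns of $T_j$. Step $j$ multiplies the leading minor of order $k$ by $1+\sum_{l\leq k}|\xi'_l|^2/R_j$. It therefore divides $\Delta_k$ by
\[
\frac{R_j+\sum_{l<k}|\xi'_l|^2}{R_j+\sum_{l\leq k}|\xi'_l|^2}.
\]
For $k=1,\dots,s$, these ratios are independent beta variables with parameters $\beta(h_j+k-1)/2$ and $\beta/2$. They are also independent of the earlier rows.
\end{proof}

For Gaussian entries the $H_j$ are thus independent and invariant under conjugation. We denote them by $H_j^{\rm G}$.

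Let $\mathcal C$ be the class of $C^3$ functions $\varphi$ on positive definite matrices with the following property. For every invertible $W$, the function $E\mapsto\varphi(W^*(I+E)W)$ and its derivatives up to order three are bounded by $1$ at $E=0$. This class is stable under $\varphi\mapsto\varphi(W^*\cdot W)$. Taking $W=(I+H)^{1/2}$ shows that the derivatives of $H\mapsto\varphi(I+H)$ up to order three are bounded on all of $\{H\geq0\}$. The cost of making step $j$ Gaussian is
\[
\varepsilon_j:=\E\sup_{\varphi\in\mathcal C}\bigl|\E_j\varphi\bigl(e^{-\theta_j}(I+H_j)\bigr)-\E\varphi(I+H_j^{\rm G})\bigr| .
\]

\begin{lem}\label{lem:step}
For every diagram, all admissible entries and every $A\geq1$,
\[
|\theta_j|\leq\frac C{h_jh_j^+},\qquad \varepsilon_j\leq C\Bigl(\frac{h_j^3}{h_j^+}\Bigr)^{1/34},\qquad \sum_{j\colon h_j>A}\varepsilon_j\leq C(1+\sigma^2)A^{-1/4}.
\]
\end{lem}

\begin{proof}[Proof of Claim~\ref{cl:comp}]
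The ratio $e_k(W^*(I+E)W)/e_k(W^*W)$ is the trace of $\bigwedge^k(I+E)$ against a positive matrix of trace one. It is thus a polynomial in $E$ with bounded coefficients, equal to $1$ at $E=0$. So $\varphi=F\circ\mathbf e$ belongs to $\mathcal C$ after division by a constant. Put $f(T)=\varphi(T^*T)$. This depends only on the singular values of $T$.

If a random matrix $G$ is invariant under conjugation and $T$ is fixed, then
\begin{equation}\label{eq:commute}
\E f(GT)=\E f(TG).
\end{equation}
To see this, let $G_0$ and $T_0$ be the diagonal matrices of singular values, and let $O$ be an independent Haar matrix. The two sides are $\E f(G_0OT_0)$ and $\E f(T_0OG_0)$, and these agree by taking adjoints.

Take the $H_j^{\rm G}$ independent of $X$ and $Y$. Set
\[
G_j=(I+H_n^{\rm G})^{1/2}\cdots(I+H_j^{\rm G})^{1/2},\qquad G_{n+1}=I,\qquad \widetilde T_j=e^{-(\theta_1+\dots+\theta_{j-1})/2}T_j .
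\]
The difference to be estimated is $\sum_j[\E f(G_{j+1}\widetilde T_{j+1})-\E f(G_j\widetilde T_j)]$. By~\eqref{eq:commute} we may move $G_{j+1}$ to the right. With $W=\widetilde T_jG_{j+1}$, the $j$-th term becomes
\[
\E\bigl[\varphi\bigl(W^*e^{-\theta_j}(I+H_j)W\bigr)-\varphi\bigl(W^*(I+H_j^{\rm G})W\bigr)\bigr].
\]
Conditioning on $G_{j+1}$ and on the rows before $j$ bounds it by $C\varepsilon_j$. By Lemma~\ref{lem:step},
\[
\sum_j\varepsilon_j\leq C(1+\sigma^2)A^{-1/4}+C\sigma^2A^2(A^3/h_*)^{1/34}.
\]
Choose $A=h_*^{1/80}$. The last term is then $C\sigma^2A^{-9/34}\leq C\sigma^2A^{-1/4}$.
\end{proof}

\subsection{Delocalisation and the cost of one step}

To prove Lemma~\ref{lem:step} we need to know how $P_j$ and $U_j$ are spread over the columns. Define vectors $q_j$ by
\[
q_{1i}=0,\qquad q_{j+1,i}=\Bigl(1-\frac1{h_j}\Bigr)q_{ji}+\frac{w_{ji}}{h_j}.
\]
Then $\sum_iq_{ji}\leq1$. If $p_{ji}>0$, the recursion gives $q_{ji}=p_{ji}\sum_{t<j\colon m_t\geq i}1/(h_t(h_t-1))$. So~\eqref{eq:theta} reads
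\begin{equation}\label{eq:theta2}
\theta_j=\frac1{h_j^3}\sum_i\kappa_{ji}p_{ji}^2-\frac1{h_j^2}\sum_i\kappa_{ji}p_{ji}q_{ji}.
\end{equation}
We regard $p_j$ and $q_j$ as diagonal matrices that vanish on the columns of $Y$. Below, $D$ ranges over deterministic Hermitian matrices (real if $\beta=1$) with $\|D\|\leq1$.

\begin{lem}\label{lem:deloc}
Let $u_j:=\sup_D\E|U_j^*DU_j-\Tr(Dq_j)I|^2+\max_iq_{ji}$. Then
\begin{enumerate}
\item[(a)] $\E\sum_i(\Pi_j)_{ii}^2\leq Ch_j^2/h_j^+$;
\item[(b)] $\E|\Tr D(P_j-p_j)|^2\leq C$;
\item[(c)] $\sum_{j\colon h_j>A}u_j/h_j^2\leq C(1+\sigma^2)A^{-1/2}$ for every $A\geq1$.
\end{enumerate}
\end{lem}

When we discuss a single step we drop the index $j$. The rows of $U$ are then written $U_{i\cdot}$, and the coordinates of $\x$ are written $\x(i)$. We put $Q=R-h$ and $v=P\x/\sqrt R$. For a matrix $B$ and a vector $\alpha$ that are determined by the earlier rows and live on the support of $\x$, we have
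\begin{equation}\label{eq:mom}
\E_j|\x^*B\x-\Tr B|^5\leq C|B|^5,\qquad \E_j|\alpha^*\x|^{10}\leq C|\alpha|^{10}.
\end{equation}
The first bound follows from~\cite[Lemma B.26]{BS}, and the second is its rank one case. In particular $\E_j|Q|^5\leq Ch^{5/2}$. The event $\mathcal B=\{R<h/2\}$ thus has conditional probability at most $Ch^{-5/2}$.

\begin{proof}[Proof of Lemma~\ref{lem:deloc}]
The projection $P_{j+1}$ is $P-vv^*$ plus the projection onto the new columns. Likewise $p_{j+1}$ is $(1-1/h)p$ plus the projection onto the new columns.

(a) We have $|v_i|^2\leq P_{ii}$. Splitting according to $\mathcal B$ and using~\eqref{eq:mom}, we get $\E_j|v_i|^4\leq CP_{ii}^2/h^2$. The identity $|v_i|^2=|(P\x)_i|^2/h-|v_i|^2Q/h$ and the Cauchy--Schwarz inequality then give $\E_j|v_i|^2\geq P_{ii}(h^{-1}-Ch^{-3/2})$. Hence
\[
\E_j(P_{ii}-|v_i|^2)^2\leq P_{ii}^2\bigl(1-2h^{-1}+Ch^{-3/2}\bigr).
\]
At the last corner row $t\leq j$ we have $\sum_i(P_t)_{ii}^2\leq h_j^+$. From there to row $j$ no column is added, and the height falls by one at each step. The product of the factors above is therefore at most $C(h_j/h_j^+)^2$. This proves (a) with $P_j$ in place of $\Pi_j$. But $\Pi_j$ is the projection $P_j$ of the diagram with $s$ additional full columns, whose heights are $h_j+s$.

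(b) Put $b=v^*Dv$ and $\bar b=\Tr(DP)/h$. The matrix $D_0=PDP-\bar bP$ has trace zero, $|D_0|\leq2\sqrt h$, and
\[
b-\bar b=\frac{\x^*D_0\x}R=\frac{\x^*D_0\x}h-(b-\bar b)\frac Qh .
\]
Use the first expression off $\mathcal B$, and $|b-\bar b|\leq2$ on $\mathcal B$. Then use the second expression. This gives
\begin{equation}\label{eq:b}
\E_j(b-\bar b)^2\leq C/h,\qquad |\E_j(b-\bar b)|\leq C/h .
\end{equation}
The variables $r_j=\Tr D(P_j-p_j)$ satisfy $r_1=0$ and $r_{j+1}=(1-1/h)r_j-(b-\bar b)$. Therefore
\[
\E r_{j+1}^2\leq\Bigl(1-\frac1h\Bigr)\E r_j^2+\frac Ch(\E|r_j|+1)\leq\Bigl(1-\frac1{2h}\Bigr)\E r_j^2+\frac{C'}h,
\]
and $\E r_j^2\leq2C'$ by induction.

(c) Put $V_j=U_j^*DU_j$, $\zeta=U^*DP\x$ and $J=(I+H)^{-1/2}$. By~\eqref{eq:rec},
\[
V_{j+1}=J\bigl(V-(\zeta\xi^*+\xi\zeta^*)/R+bH\bigr)J .
\]
We have $\|J\|\leq1$, $|J-I|\leq|H|$ and $|J-I+H/2|\leq|H|^2$. Off $\mathcal B$ it follows that $|V_{j+1}-V|\leq C(|\xi|^2+|\zeta|^2)/h$. Since $\|V_{j+1}\|$ and $\|V\|$ are at most $1$, we get $\E_j|V_{j+1}-V|^2\leq C/h^2$. In the same way,
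\begin{gather*}
V_{j+1}-V=\frac1h\Bigl(\bar b\,\xi\xi^*-\frac{\xi\xi^*V+V\xi\xi^*}2-\zeta\xi^*-\xi\zeta^*\Bigr)+\mathcal R,\\
|\mathcal R|\leq C(|\xi|^2+|\zeta|^2)\Bigl(\frac{|Q|+|\xi|^2}{h^2}+\frac{|b-\bar b|}h\Bigr)+C1_{\mathcal B}.
\end{gather*}
By~\eqref{eq:mom} and~\eqref{eq:b}, $\E_j|\mathcal R|\leq Ch^{-3/2}$. Also $\E_j\xi\xi^*=I$ and $\E_j\zeta\xi^*=U^*DPU=0$.

The bounded matrices $\Upsilon_j=V_j-\Tr(Dq_j)I$ therefore satisfy $\Upsilon_{j+1}=(1-1/h)\Upsilon_j+\Upsilon'$, where
\[
\E_j\Upsilon'=r_jh^{-2}I+O(h^{-3/2}),\qquad \E_j|\Upsilon'|^2\leq Ch^{-2}.
\]
We square this relation and use (b). We also use $\max_iw_{ji}\leq1/h_j$ in the recursion for $q_j$. The result is
\[
u_{j+1}\leq(1-1/h_j)u_j+Ch_j^{-3/2},\qquad u_1\leq s.
\]
Now $h^{-3/2}\leq A^{-1/2}h^{-1}+A^{1/2}h^{-2}$. So $u_j'=\max(u_j-CA^{-1/2},0)$ satisfies $u'_{j+1}\leq(1-1/h_j)u'_j+CA^{1/2}h_j^{-2}$. Summing over $j$ gives $\sum_ju'_j/h_j\leq s+CA^{1/2}\sigma^2$. Finally,
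\[
\sum_{h_j>A}\frac{u_j}{h_j^2}\leq CA^{-1/2}\sigma^2+\frac1A\sum_j\frac{u'_j}{h_j}\leq C(1+\sigma^2)A^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The bound on $\theta_j$ follows from~\eqref{eq:w} and~\eqref{eq:theta2}. Fix $\varphi\in\mathcal C$ and put $\psi(H)=\varphi(I+H)$. All conditional estimates below are uniform in $\varphi$.

\emph{The second bound.} We may assume that $\rho:=h^3/h^+\leq1$. Omitting the factor $e^{-\theta}$ costs at most $C|\theta|\leq C\rho$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $0<\eta\leq1$ put
\[
\chi_\eta=\chi(R/\eta)\bigl(1-\chi(\eta|\xi|^2)\bigr).
\]
The functions $\chi_\eta$ and $\chi_\eta\psi(H)$ depend on $\x$ only through $\Pi\x$. On the support of $\chi_\eta$, the derivatives of $H$ of order $k$ are $O(\eta^{-2-k/2})$. So both functions have third derivatives $O(\eta^{-8}\Pi_{ii}^{3/2})$ in the coordinate $\x(i)$.

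Replace the coordinates by Gaussians one at a time, as in Lindeberg's proof of the central limit theorem. This changes the conditional expectation of either function by at most $C\eta^{-8}\sum_i\Pi_{ii}^{3/2}$. By Lemma~\ref{lem:deloc}(a),
\[
\E\sum_i\Pi_{ii}^{3/2}\leq\Bigl((h+s)\,\E\sum_i\Pi_{ii}^2\Bigr)^{1/2}\leq C\rho^{1/2}.
\]
For a Gaussian row, $\E_j(1-\chi_\eta)\leq C\eta^{1/2}$. Since $|\psi|\leq1$, we obtain $\varepsilon_j\leq C(\rho+\eta^{1/2}+\eta^{-8}\rho^{1/2})$. Take $\eta=\rho^{1/17}$.

\emph{The third bound.} By Lemma~\ref{lem:deloc}(c) and the Cauchy--Schwarz inequality, it is enough to prove
\begin{equation}\label{eq:high}
\varepsilon_j\leq Ch_j^{-2}\bigl(h_j^{-1/2}+u_j^{1/2}\bigr).
\end{equation}
We have the pointwise estimate
\begin{multline*}
\Bigl|\psi(H)-\psi(0)-\Bigl(\frac1h-\frac Q{h^2}+\frac{Q^2}{h^3}\Bigr)\psi'(0)[\xi\xi^*]-\frac{\psi''(0)[\xi\xi^*,\xi\xi^*]}{2h^2}\Bigr|\\
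\leq C\Bigl(\frac{|\xi|^2|Q|^3}{h^4}+\frac{|\xi|^4|Q|}{h^3}+\frac{|\xi|^6}{h^3}+\frac{|Q|^5}{h^5}\Bigr).
\end{multline*}
Off $\mathcal B$ this is Taylor's formula, combined with the expansion of $1/R=1/(h+Q)$. On $\mathcal B$ we have $|Q|>h/2$, and each term on the left is bounded by the right side. By~\eqref{eq:mom} and H\"older's inequality,
\begin{equation}\label{eq:taylor}
\E_j\psi(H)=\psi(0)+\psi'(0)[\mathcal M]+\frac{\E_j\psi''(0)[\xi\xi^*,\xi\xi^*]}{2h^2}+O(h^{-5/2}),
\end{equation}
where $\mathcal M=\E_j\,\xi\xi^*(h^{-1}-h^{-2}Q+h^{-3}Q^2)=O(h^{-1})$. Since $PU=0$, direct computation gives
\[
\E_j\,\xi\xi^*Q=U^*\diag(\kappa_iP_{ii})U,\qquad \E_jQ^2=\frac{2h}\beta+\sum_i\kappa_iP_{ii}^2 .
\]
For a Gaussian row, $\mathcal M$ equals $\mathcal M^{\rm G}=(h^{-1}+2\beta^{-1}h^{-2})I$. In general,
\begin{equation}\label{eq:M}
\mathcal M-\mathcal M^{\rm G}=\frac1{h^3}\sum_i\kappa_iP_{ii}^2\,I-\frac1{h^2}U^*\diag(\kappa_iP_{ii})U+\frac1{h^3}\E_j(\xi\xi^*-I)Q^2 .
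\end{equation}

We show that this is close to $\theta I$. Take for $D$ a diagonal matrix of signs, in Lemma~\ref{lem:deloc}(b) and in the definition of $u=u_j$, and average over all choices of signs. Using $\sum_iq_i^2\leq\max_iq_i$, we get
\begin{equation}\label{eq:l4}
\E\sum_i(P_{ii}-p_i)^2\leq C,\qquad \E\sum_i|U_{i\cdot}|^4\leq Cu .
\end{equation}
Also $\sum_i(P_{ii}+p_i)^2\leq4h$. By the Cauchy--Schwarz inequality, replacing $P_{ii}$ by $p_i$ in the first two terms of~\eqref{eq:M} costs $Ch^{-5/2}$ and $Ch^{-2}u^{1/2}$ in expectation. Replacing $U^*\diag(\kappa_ip_i)U$ by $\sum_i\kappa_ip_iq_i\,I$ costs another $Ch^{-2}u^{1/2}$. By~\eqref{eq:theta2}, the first two terms have now become $\theta I$.

For the third term, write an entry of $\xi\xi^*$ as $\x^*B\x$. Here $B$ is the outer product of two columns of $U$, so $|B|=1$. The corresponding entry of $\E_j(\xi\xi^*-I)Q^2$ is the joint cumulant of $\x^*B\x$, $\x^*P\x$ and $\x^*P\x$. By the formula for cumulants of products~\cite{LS}, it is a sum over those partitions of the six factors that connect the three forms. Each block contributes the joint cumulant of its factors. This vanishes unless the block has at least two factors and all their indices agree.

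The possible block sizes are $(6)$, $(4,2)$, $(3,3)$ and $(2,2,2)$. Each partition contributes $\sum_{i,k}B_{ik}B'_{ik}$. Up to bounded diagonal factors on either side, and up to transposing copies of $P$, the matrix $B'$ is one of
\begin{gather*}
\diag(P_{ii}^2),\qquad \diag\Bigl(\sum_kP_{ik}\Lambda_{kk}P_{ki}\Bigr),\qquad \diag\Bigl(\sum_kP_{ik}\Lambda_{kk}P_{kk}\Bigr),\\
(P_{ii}P_{ik})_{i,k},\qquad (P_{ik}P_{ki})_{i,k},\qquad P\Lambda P,\qquad (P_{ii}P_{kk})_{i,k},
\end{gather*}
or a transpose of one of these, where $\Lambda$ is bounded and diagonal. Since $\|P\|=1$ and $|P|^2=h$, the first six matrices have Hilbert--Schmidt norm $O(\sqrt h)$. The last one contributes $O(|U^*d|^2)$, where $d_i=P_{ii}\,\E(\x(i)|\x(i)|^2)$.

Let $d^0$ be the deterministic vector obtained from $d$ by replacing $P_{ii}$ with $p_i$. Then $\E|d-d^0|^2\leq C$ and $|d^0|^2\leq Ch$. Let $D$ be the projection onto $d^0$, so that $\Tr(Dq)\leq\max_iq_i$. As $u\leq C$, the definition of $u$ gives $\E|U^*d^0|^2\leq Chu^{1/2}$. Altogether,
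\begin{equation}\label{eq:Mfinal}
\E|\mathcal M-\mathcal M^{\rm G}-\theta I|\leq Ch^{-2}\bigl(h^{-1/2}+u^{1/2}\bigr).
\end{equation}

The fourth moments of $\xi$ differ from the Gaussian ones by fourth cumulants, which are $O(\sum_i|U_{i\cdot}|^4)$. Finally, replace $\varphi$ by $\varphi(e^{-\theta}\,\cdot)\in\mathcal C$. This changes $\psi(0)$ by $-\theta\psi'(0)[I]+O(\theta^2)$. It changes $\psi'(0)$ and $\psi''(0)$ by $O(\theta)$, and $\theta=O(h^{-2})$. Apply~\eqref{eq:taylor} to this new function, and subtract~\eqref{eq:taylor} for $\varphi$ and a Gaussian row. We get
\[
\varepsilon_j\leq C\,\E|\mathcal M-\mathcal M^{\rm G}-\theta I|+Ch^{-2}\,\E\sum_i|U_{i\cdot}|^4+Ch^{-5/2}.
\]
With~\eqref{eq:l4} and~\eqref{eq:Mfinal}, this proves~\eqref{eq:high}.
\end{proof}

\subsection{A low corner destroys universality}\label{sec:nec}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (iii)$\Rightarrow$(i)]
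Assume (iii), and suppose that $h_*$ is bounded along a subsequence. We pass to further subsequences freely. For $0<\eta<1$, consider i.i.d.\ entries that vanish with probability $1-\eta$ and otherwise equal $\eta^{-1/2}$ times a Gaussian. This law is admissible. We take $s=1$, and show that for small $\eta$ the variable $\log S$ fluctuates too much.

\emph{Step 1: the rows of bounded height.} By (iii), applied before the entries are smoothed, $\Prob(x_1=0)\to0$. Let $t\leq j$ be rows such that $j-t$ and $h_j$ are bounded. Then, for large $N$,
\begin{equation}\label{eq:hall}
m_{t-1}\geq j .
\end{equation}
Indeed, the rows $t,\dots,j$ contain only boundedly many boxes to the right of column $m_{t-1}$. With probability bounded away from zero, all the entries there vanish. If~\eqref{eq:hall} failed, the first $j$ rows would then be linearly dependent. The case $t=j=1$ shows that $h_1\to\infty$.

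For fixed $h$ and $l\leq a_h$, the $l$-th row of height $h$ is defined for large $N$. Call these the \emph{low rows}. We may assume that the difference between the positions of any two low rows converges in $\mathbb Z\cup\{\pm\infty\}$. A \emph{cluster} is a maximal set of low rows at finite distance from each other. Since $h_{j-1}\leq h_j+1$, a cluster contains the predecessor of each of its rows.

For $t\leq j$ in one cluster, \eqref{eq:hall} can be written in the two forms
\[
j-t+1\leq h_{t-1}-1,\qquad m_j-m_{t-1}\leq h_j-1 .
\]
The first shows that the cluster has a last row. The second shows that it has finitely many corner rows. If it has any, call the rows from its first corner row to its last row a \emph{window}. There is at least one window, because $h_*$ is bounded. Every low row outside the windows has $h_j^+\to\infty$.

\emph{Step 2: the contribution of a window.} Let $t,\dots,j$ be a window. The range of $P_t$ is the orthogonal sum of the span of the new columns and a space $\mathcal K$ of dimension $h_{t-1}-1$. Let $\alpha$ and $B$ be the rows of the window applied, respectively, to $U_t$ and to an orthonormal basis of $\mathcal K$. Let $B'$ be the part of the window to the right of column $m_{t-1}$. Now $Z_{j+1}$ is the shortest vector that has first coordinate $1$ and is annihilated by the first $j$ rows. Hence
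\begin{equation}\label{eq:window}
\log(S_{j+1}/S_t)=\log\bigl(1+\alpha^*(BB^*+B'B'^*)^{-1}\alpha\bigr).
\end{equation}

Both $U_t$ and $\mathcal K$ lie in the range of $\Pi_{t-1}$. By Lemma~\ref{lem:deloc}(a), $\max_i(\Pi_{t-1})_{ii}\to0$ in probability. By the central limit theorem, the conditional law of $(\alpha,B)$ given the earlier rows converges in probability to that of a Gaussian matrix. The matrix $B'$ is independent of it. Since $B$ has at least as many columns as rows, $BB^*$ is almost surely invertible in the limit. So the conditional law of~\eqref{eq:window} converges in probability to a fixed law. Let $\mathcal L$ be a variable with that law.

In the limit, the event $B'=0$ has a probability that tends to $1$ as $\eta\to0$. Given this event, Claim~\ref{cl:beta} shows that $\mathcal L$ is a sum of independent variables $L_{h'_l}$, $t\leq l\leq j$, where $h'_l=m_{t-1}-l+1<h_l$. Since $\Var\mathcal L\geq\Prob(B'=0)\Var(\mathcal L\mid B'=0)$, we get
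\begin{equation}\label{eq:var}
\liminf_{\eta\to0}\Var\mathcal L\geq\sum_{l=t}^j\nu(h'_l)>\sum_{l=t}^j\nu(h_l).
\end{equation}

\emph{Step 3: comparison of variances.} The variable $\log S$ is the sum of the increments $\log(1+H_j)$. Fix $A$, and treat each window that contains a row of height at most $A$ as a single increment. In the characteristic function of $\log(S/c)$, take conditional expectations starting from the last row. Use Step 2 for these windows and Lemma~\ref{lem:step} for all other rows.

Up to an error $O(A^{-1/4})+o(1)$, locally uniformly, we obtain the characteristic function of a sum of independent variables. These are the $\mathcal L$ of the selected windows, shifted by bounded constants, and $L_{h_j}-1/h_j$ for the other rows. As in~\eqref{eq:limDelta}, this sum is tight, and the rows of diverging height contribute a Gaussian of variance $2\tau/\beta$.

Since $A$ is arbitrary, $\log(S/c)$ is tight. Let $\phi$ be the characteristic function of a subsequential limit. Then $|\phi|$ is bounded by the modulus of the product of the Gaussian factor and the factors of any finitely many windows and low rows outside the windows. The variance of a law, finite or not, is $\lim_{z\to0}z^{-2}\log|\phi(z)|^{-2}$. So the variance of the limit is at least
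\[
\frac{2\tau}\beta+\sum_{\text{windows}}\Var\mathcal L+\sum_{\text{other low rows}}\nu(h_j).
\]
By~\eqref{eq:var} and Fatou's lemma, we can fix $\eta$ so that this exceeds $2\tau/\beta+\sum_ha_h\nu(h)$.

By Claims~\ref{cl:OV} and~\ref{cl:dust}, a subsequence of $\omega_N$ converges to some $\omega$ with $\gamma(\omega)=0$. The limit of $S/c$ is then $\sum_kg_k|y_k|^2$. It is positive, so $g_1>0$. Comparing the limits of $c\,x_1$ and $c'_Nx_1$ shows that $c'_N/c$ stays in a compact subset of $(0,\infty)$. By (iii), $(1/g_k)_{k\geq1}$ therefore has the law of a constant multiple of $\Xi^{a,\tau}$. By~\eqref{eq:limDelta}, the limit of $\log(S/c)$ then has variance exactly $2\tau/\beta+\sum_ha_h\nu(h)$. This is a contradiction.
\end{proof}

\subsection{The kernel and the examples}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
By~\cite[Theorem 3(c)]{AMW}, with both variables shifted by one, the eigenvalues for complex Gaussian entries are determinantal with kernel
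\[
\frac1{(2\pi\mathrm i)^2}\oint dz\oint dw\;\frac{\Gamma(z)}{\Gamma(w)}\prod_j\frac{z-h_j}{w-h_j}\;\frac{x^{-z}y^{w-1}}{z-w}.
\]
The $w$-contour encloses the $h_j$. The $z$-contour is a Hankel loop around $(-\infty,0]$ and the $w$-contour. The residue at $z=w$ is entire in $w$, so we may shrink the $z$-contour to $\mathcal Z$. We may then open the $w$-contour to $\mathcal W$, because $1/\Gamma(w)$ decays faster than any exponential for $|\arg w|\leq\pi/4$. The points $c\,x_k$ thus have the kernel~\eqref{eq:kernel} with $\Phi$ replaced by
\[
\Phi_N(z)=\prod_j(1-z/h_j)e^{z/h_j}.
\]
By the definition of type, $\Phi_N\to\Phi$ locally uniformly. For $\operatorname{Re}z\leq1/4$ we have $|(1-z)e^z|^2\leq1+2(\operatorname{Im}z)^2$, so $|\Phi_N|\leq e^{\sigma^2}$ on $\mathcal Z$. For $w=t(1\pm\mathrm i)$ with $t\geq0$ we have $|(1-w)e^w|^2=(1-2t+2t^2)e^{2t}\geq1$, so $|\Phi_N|\geq1$ on the two rays of $\mathcal W$. By dominated convergence the kernels converge locally uniformly on $(0,\infty)^2$. By Hadamard's inequality the Fredholm expansions of the Laplace functionals converge as well.
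\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
(i) A row of $\lambda$ of height $h$ gives rows of $N\lambda$ with heights $Nh,Nh-1,\dots,N(h-1)+1$. So the type is $((r,r,\dots),0)$, and $h_*\geq N$. The inverse heights of these rows add up to $\log N+\gamma_{\rm E}+o(1)$ if $h=1$, and to $\log(h/(h-1))+o(1)$ otherwise. Apply Theorem~\ref{thm:main}.

Multiplying the points by $e^{-r\gamma_{\rm E}}$ replaces $\Phi(z)$ by $e^{-r\gamma_{\rm E}z}\Phi(z)=\Gamma(1-z)^{-r}$. Change the signs of both variables, use the reflection formula and deform the contours. Then~\eqref{eq:kernel} becomes the double integral of~\cite{KZ} for $r$ factors with all parameters equal to zero.

(ii) The first $n-N+1$ rows are corner rows of height $N$, and the others have heights $N-1,\dots,1$. So the type is $((1,1,\dots),\tau)$, $h_*=N$, and
\[
\sum_j1/h_j=n/N-1+\log N+\gamma_{\rm E}+o(1).
\]
Uniformly for $N^{3/2}\leq j\leq n-N+1$, the sum~\eqref{eq:theta} is a Riemann sum, and
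\[
N^2\theta_j\to\kappa\int_0^\infty e^{-2t}(1-t)\,dt=\frac\kappa4 .
\]
The remaining rows contribute $o(1)$ to $\Theta$, because $|\theta_j|\leq C/(h_jN)$. Thus $\Theta\to\kappa\tau/4$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Outlook}

Several questions are not settled here.

\begin{enumerate}
\item When some corners stay low, describe the limit for general entries. We expect it to depend, up to scale, only on the entries in boxes whose rook probability $w_{ji}$ does not vanish.
\item Remove the condition $\sigma^2=o(h_*^{1/320})$ from Theorem~\ref{thm:lognormal}, say for entries with a smooth density. Higher cumulants should then enter the centring.
\item We did not optimise the number of moments. The definition of $\Theta$ needs only four.
\item Study the smallest nonzero singular values for diagrams that do not contain the staircase of their own length.
\end{enumerate}

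\end{document}
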